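# Lookahead identification in adversarial bandits: the optimal trade-off between accuracy and memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lookahead identification in adversarial bandits with $K$ arms and horizon $T$. A learner picks a future window and commits to one arm, and its error is the gap to the best average reward on that window. Brukhim, Cesa-Bianchi and Ciliberto (2026) obtained error $O(1/\sqrt{\log T})$ with $\tilde O(K)$ bits of memory, for $K=\tilde O(T^{1/4})$.

We determine the optimal error as a function of the memory budget. With $\sigma$ bits, where $\log^4T\le\sigma\le K\le T^\kappa$ and $\kappa<1$ is any constant, it is
$$\Theta\left(\left(\frac{\log (K/\sigma)}{\log T}\right)^{2}+\frac{\log\log T}{\log T}\right).$$
The upper bound uses bandit feedback and windows of length at least $T^\kappa$. The lower bound allows full information, arbitrary windows and arbitrary stopping rules. On locally $\phi$-sparse instances the same formula holds with $\phi$ in place of $K$, which answers a question of Brukhim et al.

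Finally, we show that the square is due to adaptive stopping. If the stopping time is drawn in advance, the optimal error is given by the same formula without the square.

## 1 Introduction

In the multi-armed bandit model a learner pulls one of $K$ arms in each of $T$ rounds and sees only that arm's reward. Best-arm identification (BAI) asks it to end by recommending a good arm. When an adversary chooses the rewards, an arm that did well so far need not do well later. Brukhim et al. (2026) therefore proposed *lookahead BAI*, in which the learner also chooses the future window on which its recommendation is judged. Their main theorem gives error $O(1/\sqrt{\log T})$ on windows of length $\Omega(\sqrt T)$, for $K=\tilde O(T^{1/4})$, with one counter per arm.

**Memory constraints.** Brukhim et al. also give an $\Omega(K)$ memory lower bound. It concerns learners that declare their stopping time beforehand and use windows of length $\Omega(T)$. It leaves open how much memory the general task needs. We show that the answer is governed by
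$$\Delta=\frac{\max\{0,\log(K/\sigma)\}}{\log T},$$
and that the optimal error with $\sigma$ bits is $\Theta(\Delta^2+\log\log T/\log T)$. Up to an additive $\log^4T$ bits, this has the following consequences.

- Error $\varepsilon\ge C\log\log T/\log T$, for $\varepsilon$ below a small constant, takes $K\cdot T^{-\Theta(\sqrt\varepsilon)}$ bits. In particular, error $1/\sqrt{\log T}$ takes $K\exp(-\Theta(\log^{3/4}T))$ bits.
- Error $O(\log\log T/\log T)$ is attainable with $K\exp(-\sqrt{\log T\log\log T})$ bits. This improves the theorem of Brukhim et al. in error, memory, window length and number of arms at once.
- Vanishing error is possible exactly when $K/\sigma\le T^{o(1)}$. No sparsity assumption is needed.

| Setting | Brukhim et al. (2026) | This work, with $\sigma$ bits |
|---|---|---|
| BAI | $O(1/\sqrt{\log T})$ with $\tilde O(K)$ bits; $\Omega(1/\log T)$ | $\Theta\big(\Delta^2+\frac{\log\log T}{\log T}\big)$ (Theorems 2, 5) |
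| BAI, $\phi$-sparse | $O(1/\sqrt{\log T})$ with $\tilde O(\phi)$ bits; lower bound open | $\Theta\big(\Delta_\phi^2+\frac{\log\log T}{\log T}\big)$ (Theorem 10) |
| BAI, stopping time declared in advance | as in the first row | $\Theta\big(\Delta+\frac{\log\log T}{\log T}\big)$ (Theorem 11) |

**Table 1: Summary of results.** Entries are expected errors, and $\Delta_\phi$ is $\Delta$ with $\phi$ in place of $K$. The theorems give the parameter ranges.

### 1.1 Prior work

**Best-arm identification with lookahead.** The task and the local sparsity condition are due to Brukhim et al. (2026). We follow them in estimating window averages from uniformly random pulls, and in using CountSketch on sparse instances.

**Density prediction and selective learning.** Predicting at a random time scale goes back to Drucker (2013) and Qiao and Valiant (2019). The closest result on accuracy is by Qiao and Valiant (2021). With full information and no memory limit, they achieve error $O((\log\log K+\log\log T)/\log T)$. They run exponential weights over blocks and telescope the best arm's value across scales. We use both ideas, and the second term of our bound is their rate. Our contribution is the dependence on memory. The learners of Qiao and Valiant and of Brukhim et al. choose the window before seeing any data, and Theorem 11 shows that no such learner attains our trade-off.

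**Memory bounded experts and bandits.** Regret under memory limits was studied for experts by Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023). For bandits, see Braverman et al. (2026), Brukhim et al. (2026) and Xing et al. (2026). The last of these reports $\tilde O(\sqrt{KT})$ regret with polylogarithmic memory. Such learners may switch arms freely, which lookahead BAI forbids inside the window. Our Lemma 3 is a simple variant of the pool technique of Peng and Zhang. It uses their argument about steps at which the best expert, if sampled, would never be evicted.

**Communication complexity.** Our Claim 7 is a corruption-type inequality in the spirit of Razborov (1992). Göös and Watson (2016) showed that such inequalities govern protocols with very small acceptance probability. We need this regime because a learner can wait for a rare lucky event.

## 2 Lookahead BAI with bounded memory

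An oblivious adversary fixes rewards $X_{t,i}\in[0,1]$ for $t\in[T]$ and $i\in[K]$. For an interval $I\subseteq[T]$, write
$$x_i(I)=\frac1{|I|}\sum_{t\in I}X_{t,i},\qquad F(I)=\max_i x_i(I).$$

**Definition 1 (Lookahead BAI).** In each round the learner pulls an arm and observes its reward. After some round $t_0\ge0$, which may depend on its observations, it outputs a window $I=\{t_0+1,\dots,t_0+w\}\subseteq[T]$ and an arm $\hat i$. Its *error* is $\mathbb E[F(I)-x_{\hat i}(I)]$. It uses $\sigma$ bits if the state it carries between rounds takes at most $2^\sigma$ values.

Brukhim et al. also count round $t_0$ in the window, which changes the error by $O(1/w)$. Logarithms are natural. We fix $\kappa\in[1/2,1)$, allow constants to depend on $\kappa$, and assume throughout that $T$ is sufficiently large.

**Theorem 2 (Bounded-memory lookahead BAI).** *Let $K\le T^\kappa$ and $\sigma\ge\log^4T$. On every instance, Algorithm 2 uses at most $\sigma$ bits, outputs a window of length at least $T^\kappa$, and has error*
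$$O\left(\Delta^2+\frac{\log\log T}{\log T}\right).$$

The algorithm maintains a *ceiling*, an upper bound on $F$ that is loose by about $\Delta$ on average. It follows a random group of arms, and stops with a probability that decays exponentially in the group's distance from the ceiling. There is time for polynomially many attempts, so the decay rate can be as large as $\lambda\approx(\log T)/\Delta$. Selecting among about $K/\sigma$ groups at this rate costs $\log(K/\sigma)/\lambda\approx\Delta^2$.

**Parameters.** Let $k=\lfloor\sigma/\log^4T\rfloor$. Split the arms into $G=\lceil K/k\rceil$ nonempty groups of size at most $k$, and set
$$L=\tfrac{1-\kappa}{4}\log T,\qquad q=\lceil L^6\rceil,\qquad n=\lceil L^3\rceil,\qquad R=\lceil L^2\rceil,\qquad \zeta=L^{-3},$$
$$M=2+\lceil\log_qG\rceil,\qquad J=\Big\lfloor\frac{L}{2M\log q}\Big\rfloor,\qquad \lambda=\frac{LJ}{6},\qquad \mu=\frac LM.$$
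Note that $M\log q\le\Delta\log T+O(\log\log T)$. If $J<4$, then $\Delta=\Omega(1)$, and the algorithm may output the window $[T]$ with any arm. We therefore assume $J\ge4$, which gives
$$\frac1J\le\frac{4M\log q}{L}=O\Big(\Delta+\frac{\log\log T}{\log T}\Big),\qquad GM\le q^M\le e^{L/8},\qquad J\le L. \tag{1}$$

The *level-$a$ blocks* are the consecutive intervals of length $\lceil T^\kappa e^L\rceil q^a$, starting at round 1. A level-$2MJ$ block has length at most $2Te^{-2L}$. We call the first $\lceil e^{2L}/4\rceil$ such blocks *trials*. The block after the last trial still lies in $[T]$.

We round rewards down to multiples of $1/T$, which changes the error by at most $1/T$. Every pulled arm $i_t$ is uniform on $[K]$, independently of everything else. We estimate $x_i(I)$ by
$$\hat x_i(I)=\min\Big\{1,\ \frac K{|I|}\sum_{t\in I}\mathbf 1[i_t=i]X_{t,i}\Big\}.$$
We also use Hedge. Over $q$ steps with at most $K$ experts and rewards in $[0,1]$, its average regret is at most $\sqrt{\log K/(2q)}=O(L^{-5/2})$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

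> **Algorithm 1: Pool**
>
> **Given:** values $v_{s,g}\in[0,1]$ for steps $s\in[N]$ and groups $g\in[G]$.
>
> 1. There are $R$ slots. At the start of step 1, each draws a uniformly random group.
> 2. At step $s$, set $u_{s,0}=0$ and $u_{s,r}=\max\{u_{s,r-1},v_{s,g_r}\}$, where $g_r$ is the group in slot $r$. The *gain* of slot $r$ is $u_{s,r}-u_{s,r-1}$. Output $u_s=u_{s,R}$.
> 3. If a slot's average gain since its latest draw is below $1/L$, it draws a new uniformly random group at the start of the next step.

For $j\in\{0,\dots,J-1\}$ the ceiling $U_j$ is defined as follows. Run Pool afresh in each block of level $2Mj+M$. Its steps are the $N=q^M$ sub-blocks $B_s$ of level $2Mj$, and $v_{s,g}=\max_{i\in g}\hat x_i(B_s)$. For a block $I$ of level at least $2Mj+M$, let $U_j(I)$ be $4/L$ plus the average of $u_s$ over the steps inside $I$.

> **Algorithm 2: Bounded-memory lookahead BAI**
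>
> In each trial, with fresh randomness:
>
> 1. Draw $j\in\{0,\dots,J-1\}$, $m\in\{0,\dots,M-1\}$ and $g\in[G]$ uniformly. Let $I_1,I_2,\dots$ be the trial's blocks of level $2Mj+M+m$. Draw one of their indices $s^*$ uniformly.
> 2. Run Hedge on the arms of $g$ with reward vectors $\hat x(I_s)$, restarting every $q$ blocks. Let $p_s$ be its distribution before $I_s$.
> 3. Set $y_1=-2$. After each $I_s$ with $s<s^*$, compute $z_s=\langle p_s,\hat x(I_s)\rangle-U_j(I_s)$. Let $y_{s+1}$ be $y_s+(z_s-y_s)/n$, rounded down to a multiple of $1/T$.
> 4. Just before $I_{s^*}$, let $\pi=\min\{1,\exp(\lambda y_{s^*}+\mu(m-M))\}$. With probability $\pi$, output $I_{s^*}$ and $\hat i\sim p_{s^*}$. Otherwise wait for the next trial.
>
> If no trial produces an output, output the next level-$2MJ$ block and any arm.

The analysis rests on two lemmas. The first shows that Pool keeps up with every group.

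**Lemma 3.** *Fix the values $v_{s,g}$ and let $N\ge GL^{12}$. With probability at least $1-Re^{-L^{10}}$,*
$$\frac1N\sum_su_s\ \ge\ \max_g\frac1N\sum_sv_{s,g}-\frac3L.$$

**Proof of Lemma 3.** Let $g^*$ attain the maximum. Fix a slot $r$ and condition on all draws of slots $1,\dots,r-1$. This determines $d_s=\max\{0,v_{s,g^*}-u_{s,r-1}\}$ for every $s$. Call $s$ *safe* if the average of $d$ over $[s,s']$ is at least $1/L$ for all $s'\in[s,N]$. A left-to-right scan partitions $[N]$ into safe steps and intervals on which $d$ averages less than $1/L$. Hence
$$\sum_s(v_{s,g^*}-u_s)\le\sum_sd_s\le N/L+\#\{\text{safe steps}\}. \tag{2}$$

If slot $r$ draws $g^*$ at a safe step, it never draws again. So the probability that it draws at more than $N/L$ safe steps is at most $(1-1/G)^{\lfloor N/L\rfloor}\le e^{-L^{10}}$. Assume that this happens for no slot.

Let $\Gamma_r$ be the total gain of slot $r$. A group that stays in the slot for $\tau$ steps after being drawn collects gain at least $(\tau-1)/L$. So there are at most $L\Gamma_r$ steps at which slot $r$ does not draw. Since $\sum_r\Gamma_r\le N$, some slot has $\Gamma_r\le N/L^2$. That slot has at most $2N/L$ safe steps, and (2) gives the claim. ∎

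Now fix a trial. Its *background* consists of the pulls $i_t$ in all its rounds and the draws of Pool for all $J$ values of $j$. The background is independent of $(j,m,g,s^*)$. For every $(j,m,g)$ it determines the sequences $p_s,z_s,y_s$, which for the analysis we continue to the end of the trial.

Call the background *good* if $|\hat x_i(I)-x_i(I)|\le\zeta$ for all arms and blocks, and every run of Pool satisfies the conclusion of Lemma 3. By Bernstein's inequality, for $\theta\le1$,
$$\Pr\big[|\hat x_i(I)-x_i(I)|>\theta\big]\le2\exp\big(-\theta^2|I|/(3K)\big), \tag{3}$$
and the same bound holds without the truncation at 1. Blocks satisfy $|I|/K\ge e^L$. Also $q^M\ge GL^{12}$, so Lemma 3 applies once we condition on the pulls. By a union bound, the background is good with probability at least $1-T^{-3}$.

**Lemma 4.** *Fix a good background, and let $\mathbb E$ average over $(j,m,g,s^*)$. Write $\mathrm{err}=F(I_{s^*})-\langle p_{s^*},x(I_{s^*})\rangle$. Then*
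$$\mathbb E[\pi]\ge e^{-13L/8-1}\quad\text{and}\quad\mathbb E[\pi\cdot\mathrm{err}]\le\varepsilon\,\mathbb E[\pi],\qquad\text{where }\ \varepsilon=\frac{\log G+\mu+2}{\lambda}+\frac2L.$$

**Proof of Lemma 4.** Let $f_j(I)=F(I)-U_j(I)$, and abbreviate $y=y_{s^*}$, $z=z_{s^*}$ and $f=f_j(I_{s^*})$. Then
$$\mathrm{err}\le(f-y)+(y-z)+\zeta. \tag{4}$$

*Step 1: the ceiling.* For a block $I$ of level $2Mj+M$, goodness gives $U_j(I)\ge F(I)-\zeta+1/L\ge F(I)+\zeta$. This extends to higher levels, because $U_j$ equals its average over sub-blocks while $F$ is at most its average. Hence $f_j\le0$ and $z_s,y_s\in[-2,0]$. In particular, $\pi=\exp(\lambda y+\mu(m-M))$.

For $0\le m\le M$ let $A_m=\mathbb E_{j,I}\,e^{\lambda f_j(I)}$, where $I$ is a uniform block of level $2Mj+M+m$ in the trial. Let $\bar F_a$ be the average of $F$ over the trial's level-$a$ blocks. Since $u_s\le F(B_s)+\zeta$, the average of $U_j$ over the trial is at most $\bar F_{2Mj}+5/L$. So for $m=M$,
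$$\mathbb E_{j,I}f_j(I)\ge\frac1J\sum_{j=0}^{J-1}\big(\bar F_{2M(j+1)}-\bar F_{2Mj}\big)-\frac5L\ge-\frac1J-\frac5L\ge-\frac6J.$$
From $f_j\le0$ and Jensen's inequality we obtain
$$A_0\le1,\qquad A_M\ge e^{-6\lambda/J}=e^{-L}. \tag{5}$$

*Step 2: the term $y-z$.* Fix $(j,m,g)$ and let $\delta_s=y_{s+1}-y_s$. Then
$$(z_s-y_s)/n-1/T\le\delta_s\le(z_s-y_s)/n. \tag{6}$$
So $|\delta_s|\le3/n$ and $\lambda|\delta_s|\le1$. Recall that $y_1$ is the smallest possible value of $y_s$. Using $e^a\le1+a+a^2$ for $|a|\le1$ and summing over the trial,
$$0\le\sum_s\big(e^{\lambda y_{s+1}}-e^{\lambda y_s}\big)\le\sum_se^{\lambda y_s}\Big(\frac{\lambda(z_s-y_s)}n+\frac{9\lambda^2}{n^2}\Big).$$
Rearranging and averaging over $(j,m,g)$ with the weights $e^{\mu(m-M)}$ gives
$$\mathbb E[\pi(y-z)]\le\frac{9\lambda}n\,\mathbb E[\pi]\le\frac3{2L}\,\mathbb E[\pi]. \tag{7}$$

*Step 3: the stopping probability.* Fix $j$, $m$ and a block $B$ of level $2Mj+M+m+1$. Its $q$ sub-blocks $I_s$ form one run of Hedge. Suppose $g$ contains the best arm on $B$, which has probability at least $1/G$. Then the average of $z_s$ over $B$ is at least $f_j(B)-\zeta-O(L^{-5/2})$.

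Summing the left inequality of (6) over $B$ shows that the average of $y_s$ is at least that of $z_s$ minus $2n/q+n/T$. All these losses are $o(L^{-2})$, whereas $1/\lambda\ge6/L^2$. So $y_s$ averages at least $f_j(B)-1/\lambda$ over $B$, and by convexity $e^{\lambda y_s}$ averages at least $e^{\lambda f_j(B)-1}$. It follows that $\mathbb E[e^{\lambda y}\mid m]\ge A_{m+1}/(eG)$.

Let $S=\sum_{m=1}^Me^{\mu(m-M)}A_m$. By (5), $S\ge e^{-L}$. Using (1) and $\mu\le L/2$,
$$\mathbb E[\pi]\ge\frac1{eGM}\sum_{m=0}^{M-1}e^{\mu(m-M)}A_{m+1}=\frac{S}{e^{\mu+1}GM}\ge e^{-13L/8-1}. \tag{8}$$

*Step 4: the term $f-y$.* Since $A_0\le1$ and $\mu M=L$,
$$\mathbb E\big[\pi e^{\lambda(f-y)}\big]=\frac1M\sum_{m=0}^{M-1}e^{\mu(m-M)}A_m\le\frac{e^{-L}+S}M\le\frac{2S}M.$$
Apply Jensen's inequality under the distribution reweighted by $\pi$, and then use (8):
$$\frac{\mathbb E[\pi(f-y)]}{\mathbb E[\pi]}\le\frac1\lambda\log\frac{\mathbb E[\pi e^{\lambda(f-y)}]}{\mathbb E[\pi]}\le\frac{\log(2Ge^{\mu+1})}\lambda.$$
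Together with (4) and (7), this proves the lemma. ∎

**Proof of Theorem 2.** Average Lemma 4 over the background. Each trial then satisfies $\mathbb E[\pi\cdot\mathrm{err}]\le\varepsilon\,\mathbb E[\pi]+T^{-3}$ and $\mathbb E[\pi]\ge e^{-13L/8-2}$. Trials use independent randomness and there are at least $e^{2L}/4$ of them, so the probability that none produces an output is at most $1/T$.

Weight each trial by the probability of reaching it. The weighted sum of the values $\mathbb E[\pi]$ is at most 1, so the error is at most $\varepsilon+O(1/T)$. By (1) and $\log G+2\le M\log q$,
$$\varepsilon=\frac{6(\log G+2)}{LJ}+\frac6{MJ}+\frac2L\le24\Big(\frac{M\log q}L\Big)^2+\frac{24\log q+2}L=O\Big(\Delta^2+\frac{\log\log T}{\log T}\Big).$$

Every block has length at least $T^\kappa$. The algorithm runs one copy of Pool at a time. It stores $O(1)$ numbers for each arm in $g$ and in the $R$ pooled groups, and $O(R)$ further numbers. Each is an integer of size $T^{O(1)}$ over a known denominator. The total is $O(Rk\log T)=O(\sigma/\log T)$ bits, which is at most $\sigma$. ∎

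### 2.1 Lower bounds

The matching lower bound holds for stronger learners. They see all $K$ rewards in each round, and have free access to the round number and to an unlimited random seed.

**Theorem 5 (Lower bound for lookahead BAI).** *Let $\log^4T\le\sigma\le K\le T$. Every such learner with $\sigma$ bits has error $\Omega(\Delta^2+\log\log T/\log T)$ on some instance with rewards in $\{0,1\}$.*

**Proof sketch.** The full proof is in Appendix A. Here we give the construction behind the term $\Delta^2$, which matters only when $K/\sigma\ge\log^9T$. With notation independent of the algorithm's, set
$$N=\lfloor(K/\sigma)^{1/8}\rfloor,\quad J=\lceil\log_NT\rceil,\quad D=2J+1,\quad k=\lfloor K/J\rfloor,\quad\gamma=\frac1{10JD}.$$
Then $N\ge\log T\ge D\ge J$, $k\ge\sigma N^7/2$ and $J=O(1/\Delta)$.

Form $J$ *teams* of $k$ arms. Any remaining arms always pay 0. Team $j\in[J]$ has $D$ *rungs*, of heights
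$$h_{j,r}=1-\gamma(jD-r)\in[0.9,1],\qquad r\in[D].$$
For team $j$, cut time into *blocks* of length $N^j$, each made of $N$ *sub-blocks* of length $N^{j-1}$. Rounds after $T$ are ignored. Independently for each team and block, do the following.

1. Draw a top rung $\rho\in[D]$ with $\Pr[\rho=r]\propto N^{-r}$.
2. Uniformly at random, put one *gold* arm on rung $\rho$ and $N$ *silver* arms on each lower rung. These arms are distinct, and each pays the height of its rung throughout the block.
3. The other arms are *decoys*. On each sub-block, each decoy independently draws a value and pays it throughout the sub-block. Each of the team's $D$ heights has probability $1/(4D)$, and 0 has probability $3/4$.

Say that the learner *finds gold* if $\hat i$ is the gold arm of its team in the block containing round $t_0$. Define *finding silver* in the same way.

**Claim 6.** *The error is at least $\frac\gamma2\Pr[\text{the learner does not find gold}]$.*

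A learner can find an arm with constant reward by repeated guessing. The difficulty is to rule out a better one. To make this precise, fix a deterministic learner, a team and one of its blocks $B$. Condition on all randomness other than that of this team in $B$. Let $O=\hat i$ if $t_0\in B$ and $\hat i$ belongs to the team, and let $O=\bot$ otherwise.

A *labelling* $\omega$ marks each arm of the team as a decoy or assigns it a rung. Let $P_\omega$ be the resulting law of the rewards, and let $\omega^{i\to r}$ be $\omega$ with decoy $i$ moved to rung $r$. The next claim says that planting one more arm cannot make an outcome much less likely, even a very rare outcome.

**Claim 7.** *Let $\omega$ have $d\ge k/2$ decoys, and let $\beta=e^{-\sigma N}$. For every rung $r$ and every value $o$,*
$$\frac1d\sum_{\text{decoys }i\ne o}P_{\omega^{i\to r}}[O=o]\ \ge\ \Big(1-\frac1{2N}\Big)P_\omega[O=o]-\beta.$$

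Planting $N$ arms raises the top rung by one and turns the gold arm into one of $N$ silver arms. The higher top rung is $N$ times less likely, and the two factors of $N$ cancel. So the learner finds silver at least about half as often as gold, which gives the following.

**Claim 8.** *A deterministic learner with $\sigma$ bits finds gold with probability at most $3/4$.*

Claims 6 and 8 give error at least $\gamma/8=\Omega(\Delta^2)$.

## 3 Lookahead BAI for sparse bandits

We next consider the sparsity condition of Brukhim et al. (2026), written here for real rewards.

**Definition 9 (Locally sparse bandits).** An instance is *locally $\phi$-sparse* if $\sum_ix_i(I)^2\le\phi\,F(I)^2$ for every interval $I$ of length at least $\sqrt T$.

They obtain error $O(1/\sqrt{\log T})$ with $\tilde O(\phi)$ bits and ask for lower bounds. We show that $\phi$ takes over the role of $K$.

**Theorem 10 (Sparse lookahead BAI).** *Let $1\le\phi\le K\le T^{1/3}$ be integers, let $\sigma\ge\log^{16}T$, and put $\Delta_\phi=\max\{0,\log(\phi/\sigma)\}/\log T$. There is a bandit learner with $\sigma$ bits and windows of length at least $T^{2/3}$ whose error on every locally $\phi$-sparse instance is*
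$$O\Big(\Delta_\phi^2+\frac{\log\log T}{\log T}\Big).$$
*If $\sigma\le\phi$, this is optimal up to a constant factor.*

The learner is Algorithm 2 with groups formed by hashing and with sketches in place of counters. The proof is in Appendix A.

## 4 Stopping times declared in advance

Algorithm 2 lets the data decide when it stops. We now show that this is necessary. Call a learner *non-adaptive* if $t_0$ depends only on its random seed.

**Theorem 11 (Non-adaptive lookahead BAI).** *Let $\log^4T\le\sigma\le K\le T^\kappa$. The optimal worst-case error of non-adaptive learners with $\sigma$ bits is*
$$\Theta\Big(\Delta+\frac{\log\log T}{\log T}\Big).$$

**Proof sketch.** For the upper bound, run Hedge on the arms held by Pool at a random scale. For the lower bound, a learner that cannot wait for a lucky block is unlikely to find the gold arm even when there are no silver arms. One rung per team then suffices, so the heights can be spaced $\Omega(1/J)$ apart. Details are in Appendix A.

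**Adaptive vs. non-adaptive stopping.** At $\sigma=K$, the two kinds of learner have the same optimal error up to constants. With less memory they separate. For example, take $\sigma=\lceil\log^4T\rceil$ and $K=\lceil e^{\sqrt{\log T}}\rceil$. The optimal error is $\Theta(1/\sqrt{\log T})$ for non-adaptive learners and $\Theta(\log\log T/\log T)$ for adaptive ones. We have not optimized the polylogarithmic thresholds on $\sigma$. The memory trade-off below those thresholds, and for $K=T^{1-o(1)}$, remains open.

## Appendix A. Deferred proofs

**Proof of Claim 6.** Team $J$ has a single block covering $[T]$, so its gold arm gives $F(I)\ge0.9$ for every $I$.

Let $\nu_j$ be the unconditional mean reward of an arm of team $j$. A decoy has mean at most $1/4$, and an arm is gold or silver with probability at most $ND/k\le1/4$. So $\nu_j\le1/2$. Since $\nu_j$ mixes the decoy mean with values of at least $0.9$, the decoy mean is at most $\nu_j$. All teams have the same law of labels and team $j-1$ has greater heights, so $\nu_j\le\nu_{j-1}$.

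Condition on the learner's seed, on the labels of all blocks begun by round $t_0$, and on the values of all sub-blocks begun by then. This fixes $I$ and $\hat i$, and later draws keep their original law. If $x_{\hat i}(I)$ has conditional mean at most $3/4$, the conditional error is at least $0.15\ge\gamma/2$. This covers $t_0=0$ and arms outside the teams. Otherwise let $j$ be the team of $\hat i$, and call a block or sub-block *current* if it contains $t_0$.

*Suppose $\hat i$ is silver.* If at most half of $I$ lies in the current block, its mean is at most $3/4$. If more than half does, compare $\hat i$ with that block's gold arm. The gold arm is better by at least $\gamma$ inside the block, and both have mean $\nu_j$ afterwards. The conditional error is at least $\gamma/2$.

*Suppose $\hat i$ is a decoy.* If at most half of $I$ lies in the current sub-block, its mean is at most $3/4$. If more than half does, then $j\ge2$, because the sub-blocks of team 1 are single rounds. This sub-block is the current block of team $j-1$, whose gold arm beats $\hat i$ there by at least $\gamma$. Afterwards that arm has mean $\nu_{j-1}$, while $\hat i$ has mean at most $\nu_j$. The conditional error is again at least $\gamma/2$.

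When $\hat i$ is gold the error is nonnegative, and the claim follows. ∎

**Proof of Claim 7.** Let $Y_s$ be the vector of the team's values on sub-block $s\in[N]$ of $B$. Under $P_\omega$, all entries $Y_{s,i}$ are independent. At the end of each sub-block, record the learner's state if it is still running, and the value of $O$ if it has stopped. A record takes at most $2^\sigma+K+1\le e^\sigma$ values. So there are at most $e^{\sigma N}$ sequences of records, which we call *transcripts*, and the transcript determines $O$.

Each record is a function of the previous record and $Y_s$. So a transcript $\tau$ occurs exactly on a product set $S_1\times\dots\times S_N$, which does not depend on the labelling.

Transcripts with $P_\omega[\tau]<e^{-2\sigma N}$ have total probability at most $\beta$. Fix any other transcript. Let $h$ be the height of rung $r$, let $p=1/(4D)$, and for each decoy $i$ put
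$$a_{s,i}=P_\omega[Y_{s,i}=h\mid Y_s\in S_s].$$
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. With Pinsker's inequality, this gives
$$2\sigma N\ge\log\frac1{P_\omega[\tau]}=\mathrm{KL}\big(P_\omega[\,\cdot\mid\tau]\,\big\|\,P_\omega\big)\ge2\sum_{s,i}(a_{s,i}-p)^2.$$
By Cauchy–Schwarz, $\sum_{s,i}|a_{s,i}-p|\le N\sqrt{d\sigma}$.

The law $P_{\omega^{i\to r}}$ is $P_\omega$ conditioned on $Y_{s,i}=h$ for all $s$. By Bayes' rule,
$$\frac{P_{\omega^{i\to r}}[\tau]}{P_\omega[\tau]}=\prod_s\frac{a_{s,i}}p\ge1-\frac1p\sum_s|a_{s,i}-p|.$$
Sum over the decoys $i\ne o$ and divide by $d$. As $D\le N$ and $d\ge\sigma N^7/4$, the result is at least
$$1-\frac1d-4DN\sqrt{\sigma/d}\ \ge\ 1-\frac1d-8N^{-3/2}\ \ge\ 1-\frac1{2N}.$$
Multiplying by $P_\omega[\tau]$ and summing over all such transcripts with $O=o$ proves the claim. ∎

**Proof of Claim 8.** Fix a team and a block, and condition as in Claim 7. Let $r<D$. Draw the labelling conditionally on $\rho=r$, and let $o$ be its gold arm. Move $N-1$ uniformly random decoys to rung $r$, one at a time, and then move one more to rung $r+1$. At least $k-ND\ge k/2$ decoys remain throughout.

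The final labelling has the law of the labelling given $\rho=r+1$. Given the final labelling, $o$ is uniform among the $N$ silver arms on rung $r$. Applying Claim 7 $N$ times, and using $(1-\frac1{2N})^N\ge\frac12$, we get
$$\frac1N\Pr[O\text{ is silver}\mid\rho=r+1]\ \ge\ \frac12\Pr[O\text{ is gold}\mid\rho=r]-N\beta.$$
Multiply by $\Pr[\rho=r]=N\Pr[\rho=r+1]$ and sum over $r<D$. Since $\Pr[\rho=D]\le N^{-2J}\le T^{-2}$ and $2N\beta\le T^{-2}$,
$$\Pr[O\text{ is gold}]\le2\Pr[O\text{ is silver}]+2T^{-2}.$$

Now remove the conditioning and sum over all pairs of a team and a block. There are $\sum_j\lceil T/N^j\rceil\le T$ pairs, and $O\ne\bot$ for at most one of them. Therefore
$$\Pr[\text{finds gold}]\le2\Pr[\text{finds silver}]+2/T\le2\big(1-\Pr[\text{finds gold}]\big)+2/T,$$
which gives $\Pr[\text{finds gold}]\le3/4$. ∎

**Proof of Theorem 5.** It suffices to use rewards in $[0,1]$. Indeed, a learner for binary rewards can be run on independent Bernoulli variables with means $X_{t,i}$, at no cost in memory. The window lies in the future and the maximum is convex, so its error with respect to $X$ is at most its expected error on the binary instance. Our instances are random, so we may also fix the learner's seed.

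If $K/\sigma\ge\log^9T$, Claims 6 and 8 give error at least $\gamma/8=\Omega(\Delta^2)$. Otherwise $\Delta^2=O(\log\log T/\log T)$. It remains to prove a lower bound of $\Omega(\log\log T/\log T)$ for every $K\ge\log^4T$. This part does not use the memory limit.

Reset $N=\lceil\sqrt{\log T}\rceil$ and $J=\lceil\log_NT\rceil=\Theta(\log T/\log\log T)$. Form $J$ teams of at least $\log^2T$ arms each, and let any other arms pay 0. An arm of team $j$ pays $h_j\xi\xi'$, where $h_j=1-j/(10J)$. Here $\xi\sim\mathrm{Bernoulli}(1/2)$ is redrawn every $N^j$ rounds, and $\xi'\sim\mathrm{Bernoulli}(1-1/N)$ is redrawn every $N^{j-1}$ rounds. All draws are independent across arms and times.

On a given interval of length at most $2N^j$, each arm of team $j$ pays $h_j$ throughout with probability at least $(\frac12(1-1/N)^N)^3\ge8^{-3}$. By a union bound, with probability at least $1-1/T$ every interval satisfies
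$$F(I)\ge H(|I|),\qquad\text{where }H(w)=\max\{h_j:w\le2N^j\}\ge0.9.$$
So the error is at least $\mathbb E[H(w)-x_{\hat i}(I)]-1/T$.

Condition on all draws made by round $t_0$. For an arm outside the teams, the gap $H(w)-x_{\hat i}(I)$ is at least $0.9$. For an arm of team $j$ there are three cases.

- If $j\ge2$ and $w\le2N^{j-1}$, the gap is at least $h_{j-1}-h_j=1/(10J)$.
- If $w>2N^j$, at least half of the window uses new draws of $\xi$. The expected gap is at least $0.9-3/4$.
- Otherwise $H(w)\ge h_j$, and at least half of the window uses new draws of $\xi'$. The expected gap is at least $h_j/(2N)$.

In every case the expected gap is $\Omega(1/J)$, as required. ∎

**Proof of Theorem 10.** An instance in which only $\phi$ arms ever pay a nonzero reward is locally $\phi$-sparse. Recommending one of the other arms never helps. So the lower bound is Theorem 5 with $\phi$ arms.

For the upper bound we use the following guarantee for CountSketch (Charikar et al., 2004). Let $v\in\mathbb R^K$ be a fixed vector presented by additive updates. With $O(\theta^{-2}\log(K/\delta))$ counters and $O(\log(K/\delta))$ pairwise independent hash functions, the sketch recovers all coordinates of $v$ to within $\theta\|v\|_2$, with probability at least $1-\delta$.

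Take $\kappa=2/3$. Let $G$ be the least power of two that is at least $\max\{1,\phi\log^{16}T/\sigma\}$, and define $M,J,\lambda,\mu$ from $G$ as before. In each trial draw a $d$-wise independent uniform hash function $h:[K]\to[G]$ with $d=\lceil7\log T\rceil$. It takes $O(\log^2T)$ bits. Group $g$ is $h^{-1}(g)\cup\{1\}$, so that no group is empty.

Fix $g$ and a block $I$, and let $Z=\sum_i\mathbf 1[h(i)=g]\,x_i(I)^2$. Sparsity gives $\sum_ix_i(I)^2\le\phi$, and rounding rewards down preserves this. In the expansion of $\mathbb EZ^d$, each successive factor either repeats an earlier index, contributing at most $d$ in total, or uses a new index, contributing at most $\phi/G$. Hence $\mathbb EZ^d\le(\phi/G+d)^d$. By Markov's inequality, $Z\le e(\phi/G+d)$ except with probability $T^{-7}$.

Blocks satisfy $|I|\ge K^2e^L$. So by (3), except with probability $T^{-7}$, all untruncated estimates on $I$ are accurate to within $\min\{\zeta/2,K^{-1/2}\}$. On these two events, their restriction to group $g$ has squared norm $O(\phi/G+L)$. A CountSketch of this restriction with $O(L^7(\phi/G+L))$ counters of $O(L)$ bits each recovers every coordinate to within $\zeta/2$, except with probability $T^{-7}$.

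Run Algorithm 2 with the recovered values, clipped to $[0,1]$, in place of $\hat x$. Keep one sketch per slot of Pool. For the group followed by Hedge, keep the sketches of the at most $q$ blocks since the last restart, from which $p_s$ can be recomputed. The memory is
$$O\big((R+q)L^8(\phi/G+L)\big)=O\big(L^{15}(1+\phi/G)\big)=O(\sigma/L),$$
which is at most $\sigma$.

Include all hash functions in the background. By a union bound over groups and blocks, together with Lemma 3, the background is good with probability at least $1-T^{-3}$. Of the groups and estimates, Lemma 4 needs only that the groups cover $[K]$ and that each group's estimates are $\zeta$-accurate and determined by the background. The error analysis of Theorem 2 therefore applies, now with $\log G\le\Delta_\phi\log T+O(\log\log T)$. ∎

**Proof of Theorem 11.** *Upper bound.* Use the parameters of Algorithm 2 and only the first trial. As before, we may assume $J\ge4$. Draw $j\in\{0,\dots,J-1\}$ uniformly, set $b=2Mj$, and declare a uniformly random level-$b$ block as the window.

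Run Pool afresh in each block of level $b+M+1$, with the level-$(b+1)$ blocks as steps. The pooled groups are known when a step begins. Within each step, run Hedge on their arms, using the estimates on the step's $q$ level-$b$ blocks. When the window arrives, output an arm drawn from Hedge. This takes $O(Rk\log T)\le\sigma$ bits.

With probability at least $1-T^{-3}$, all estimates are $\zeta$-accurate and all runs of Pool satisfy Lemma 3. On this event, the average true reward of Hedge during step $s$ is at least $u_s-O(1/L)$. So, given $j$, the output arm has expected reward at least $\bar F_{b+M+1}-O(1/L)$, while the best arm on the window has expected reward $\bar F_b$. The sequence $\bar F_a$ is nonincreasing and $M+1\le2M$. The error is therefore at most
$$\frac1J\sum_{j=0}^{J-1}\big(\bar F_{2Mj}-\bar F_{2M(j+1)}\big)+O(1/L)\le\frac1J+O(1/L),$$
and (1) gives the stated bound.

*Lower bound.* By Theorem 5 we may assume $K/\sigma\ge\log^9T$. Use the construction of Section 2.1 with $D=1$, so that $\gamma=1/(10J)=\Omega(\Delta)$. The proofs of Claims 6 and 7 are unchanged. Fix the learner's seed, which fixes $t_0$. If $t_0=0$, the learner does not find gold.

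Otherwise, for each team consider its block containing $t_0$. Apply Claim 7 to the labelling in which all $k$ arms are decoys, and sum over the $k+1$ values of $o$. The left side becomes the probability that $O$ is not the gold arm. Hence
$$\Pr[O\text{ is gold}]\le\frac1{2N}+(k+1)\beta.$$
Summing over the $J\le N$ teams, the learner finds gold with probability at most $3/4$. By Claim 6, its error is at least $\gamma/8=\Omega(\Delta)$. Combining this with Theorem 5 completes the proof. ∎
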